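# Exact Dimension of Piecewise-Linear Reservoirs from Input Entropy and the Lyapunov Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationary state of a contractive Echo State Network (ESN) has information dimension at most the input entropy rate divided by a contraction exponent. This bound of Singh, Nampalle and Raman leaves the actual dimension of a nonlinear reservoir undetermined. We determine it for piecewise-linear activations, including ReLU, leaky ReLU and hard tanh. For a non-leaky ESN of any width with i.i.d. or fully supported Markov inputs, and for Lebesgue-almost every choice of weights with $\|W\|<1$, the dimension equals the Kaplan–Yorke number formed from the entropy rate and the Lyapunov spectrum. No separation, conformality, domination or invertibility is assumed. For arbitrary ergodic inputs and an arbitrary recurrent matrix, the same law holds for almost every gain, input matrix and bias at which the relevant exponents are distinct. As a consequence, we obtain a necessary and sufficient entropy threshold for full-dimensional states.

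## 1 Introduction

A contractive ESN driven by a finite-alphabet input has a stationary state law $\mu$ on $\mathbb R^N$. Singh, Nampalle and Raman [19, Theorem 3.1] proved that
$$\overline{\dim}_I(\mu)\le \min\{N,\ h/|\chi|\},$$
where $h$ is the input entropy rate and $\chi<0$ is a Lipschitz contraction exponent. They obtain equality for similarities with the open set condition, and they list overlaps and anisotropy as open directions. We address both: *what is the dimension of a nonlinear reservoir whose weights are drawn from a density?*

Several results on iterated function systems (IFS) come close to this question.

For $C^1$ systems, Feng and Simon proved the sharper upper bound given by the Kaplan–Yorke (Lyapunov) dimension [6, 13]. They proved equality for almost all translations of conformal systems, dominated triangular systems and their products [7]. That result needs a norm condition like the bound $1/2$ in the affine theorem of Jordan, Pollicott and Simon [12]. Li, Pan, Tong and Xu treat nonlinear systems in the plane [16]. For continuous piecewise-linear systems, Prokaj, Raith and Simon find the typical dimension of the attractor on the line [18].

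For affine systems, Feng proved a Ledrappier–Young formula in terms of conditional entropies [5]. Li, Pan and Zhang [17] recently treated Bernoulli measures with Zariski dense linear parts in every dimension. They obtain the Lyapunov dimension under the strong open set condition. With overlaps, their formula contains a Furstenberg entropy that their method leaves undetermined.

**Why these results do not cover ESNs.** All maps of an ESN share one recurrent matrix, and with scalar input their translations cannot be varied independently. The images may overlap, the contraction may be close to $1$, and the Jacobians of a ReLU network are singular and discontinuous. Such a network is an affine IFS driven by its own sequence of activation patterns, but that sequence need not be Markov, and its law changes with the weights.

**The mechanism.** If the activation patterns are held fixed, the gain multiplies every Jacobian by the same scalar. It therefore leaves the Oseledets directions unchanged, while the state becomes a power series in the gain. The parameter derivatives of one Oseledets coordinate determine the whole input past. Suppose the first few coordinates of the state lose information about the input. Then either an Oseledets direction or some derivative is the first quantity to recover part of it. An incidence estimate shows that in both cases the last of these coordinates must be filled.

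The incidence estimate is an entropy form of Córdoba's $L^2$ argument [4], in the spirit of Alberti's rank-one theorem [1]. Higher parameter derivatives were used by Hochman [10] to verify exponential separation. The step concerning Oseledets directions is related to Hochman and Rapaport's analysis of the major-axis direction [11] and to the slab-filling property of [17].

**Contributions (informal).** (i) We replace the entropy–contraction inequality by an exact formula for almost every piecewise-linear ESN in the whole range $\|W\|<1$ (Theorem 3.1). (ii) We give a version for every recurrent matrix and every ergodic input (Theorem 3.2). (iii) We identify the exact threshold for full dimension (Corollary 4.1). Proofs are in Appendix A.

## 2 Setup: Piecewise-Linear Reservoirs

### 2.1 Model and gain

Let $\Sigma\subset\mathbb R^d$ be finite, and let $(U_t)_{t\in\mathbb Z}$ be a stationary ergodic process on $\Sigma$ with entropy rate $h$. The update is
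$$X_{t+1}=F_{U_t}(X_t),\qquad F_s(x)=(1-\alpha)x+\alpha\,\phi(Wx+W_{\rm in}s+b), \tag{1}$$
with $\alpha\in(0,1]$ and operator norm $0<\|W\|<1$. We write $(X_t)$ for the unique bounded solution and $\mu$ for the law of $X_0$.

**Assumption 2.1 (Piecewise-linear activation).** *The function $\phi:\mathbb R\to\mathbb R$, applied coordinatewise, is $1$-Lipschitz and piecewise linear with finitely many breakpoints. Either $\alpha=1$, or no slope of $\phi$ is zero.*

The *gain* is the Lipschitz bound $L=(1-\alpha)+\alpha\|W\|$. The *shape* is $(a_0,W_0)=(1-\alpha,\alpha W)/L$. For a fixed shape, $L$ ranges over $(0,1)$. When $\alpha=1$, this is the usual scaling $W=LW_0$.

### 2.2 Lyapunov spectrum and dimension

Let $Z_t=WX_t+W_{\rm in}U_t+b$. The *pattern* at time $t$ is $D_t=\operatorname{diag}\phi'(Z_t)$, with right derivatives at breakpoints. The Jacobian is $J_t=(1-\alpha)\mathrm{Id}+\alpha D_tW$. Writing $\varsigma_j$ for the $j$-th singular value, the Lyapunov exponents are the almost sure limits
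$$\lambda_j=\lim_{n\to\infty}\tfrac1n\log\varsigma_j(J_{n-1}\cdots J_0)\in[-\infty,0).$$
Let $j$ be the largest index with $|\lambda_1|+\dots+|\lambda_j|\le h$. The *Kaplan–Yorke dimension* is
$$d_{\rm KY}=j+\frac{h-|\lambda_1|-\dots-|\lambda_j|}{|\lambda_{j+1}|}, \tag{2}$$
where the fraction is $0$ if $j=N$ or $\lambda_{j+1}=-\infty$.

A measure is *exact dimensional* if its local dimension exists and is almost everywhere constant. For a compactly supported measure, this constant is both its Hausdorff dimension and its information dimension. We denote it by $\dim\mu$.

## 3 Entropy–Lyapunov Dimension Laws

**Theorem 3.1 (Exact dimension for almost all weights).** *Assume Assumption 2.1 with $\alpha=1$ and $\phi$ nondecreasing. Let $U$ be a stationary Markov chain of finite order that gives positive probability to every word. Then for Lebesgue-almost every $(W,W_{\rm in},b)$ with $\|W\|<1$, the law $\mu$ is exact dimensional and*
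$$\dim_I(\mu)=\dim_H(\mu)=d_{\rm KY}.$$

This covers every i.i.d. input, after discarding symbols of probability zero. The next result allows leak, structured recurrent matrices and arbitrary dependence in the input.

**Theorem 3.2 (Every shape and every ergodic input).** *Assume Assumption 2.1. Fix a shape and a stationary ergodic input. For Lebesgue-almost every $(L,W_{\rm in},b)$, the law $\mu$ is exact dimensional and*
$$\min\{k,d_{\rm KY}\}\le\dim\mu\le d_{\rm KY}$$
*for every $k$ such that $\lambda_1>\dots>\lambda_k$. In particular, $\dim\mu=d_{\rm KY}$ if the first $\lceil d_{\rm KY}\rceil$ exponents are distinct. This condition is empty when $d_{\rm KY}\le1$.*

The passage from Theorem 3.2 to Theorem 3.1 uses the following dichotomy.

**Proposition 3.3 (Spectrum of a typical reservoir).** *In the setting of Theorem 3.1, for almost all weights at least one of the following holds:*

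*(a) every finite Lyapunov exponent is simple;*

*(b) all patterns that occur with positive probability are positive multiples of one matrix.*

**Remark (comparison with the entropy–contraction bound).** By (2), $d_{\rm KY}\le\min\{N,h/|\lambda_1|\}$. The inequality is strict whenever $\lambda_1>\lambda_2$ and $|\lambda_1|<h<\sum_j|\lambda_j|$. For almost all weights the states avoid the breakpoints (Lemma A.2). Hence $|\lambda_1|\ge|\chi|$ when $\chi$ is computed on a large invariant ball.

**Remark (the exceptions are real).** Take $\phi(z)=z$, $\alpha=1$ and fair binary inputs. If $N=2$ and $W=L\,\mathrm{Id}$, the state lies on a line, although $d_{\rm KY}>1$ for $L>1/2$. So Theorem 3.2 needs a hypothesis on the spectrum, and its lower bound is attained with $k=1$. If $N=1$ and $W=(\sqrt5-1)/2$, then $\dim\mu<1=d_{\rm KY}$ [2]. So neither theorem holds for all weights.

## 4 An Exact Criticality Principle

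The condition $h\ge N|\chi|$ of [19] is necessary for full dimension. Formula (2) gives a condition that is also sufficient.

**Corollary 4.1 (Threshold for full dimension).** *In the setting of Theorem 3.1, for almost all weights,*
$$\dim\mu=N\iff h\ \ge\ -\log|\det W|-\mathbb E\log\det D_0 .$$

Indeed, the right side of the inequality equals $\sum_j|\lambda_j|$. The threshold is therefore set by volume contraction. For ReLU it is infinite as soon as some neuron is inactive with positive probability. For leaky ReLU with negative-side slope $\epsilon$, it equals $-\log|\det W|$ plus $\log(1/\epsilon)$ times the mean number of neurons on the negative side.

## 5 Discussion, Limitations and Conclusion

**Limitations.** *Smooth activations.* The theorems cover piecewise-linear interpolations of $\tanh$, but not $\tanh$ itself, for which changing the gain also moves the Oseledets directions. *Leak and general inputs.* Outside the setting of Theorem 3.1, distinctness of the exponents remains a hypothesis. *Exceptional weights.* The null set is not explicit and may depend on the input law.

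**Conclusion.** For almost every reservoir covered by Theorem 3.1, input entropy fills the Lyapunov directions in order, starting from the least contracted one. Overlaps cause no further loss of dimension.

## A Proofs and Technical Details

### A.1 Preliminaries and auxiliary lemmas

**Conventions.** We write $[y]_r$ for the cube of the $r$-grid containing $y$. "W.h.p." means with probability tending to one. Error terms $o(\cdot)$ for random quantities are meant in probability. A subscript $-t$ on a random object or $\sigma$-algebra denotes its shift to time $-t$. All objects below are limits of Borel functions of the weights and the input, so Fubini's theorem applies to them. We use Fano's inequality in this form:

**(F)** If a variable has $r^{-O(1)}$ possible values and lies w.h.p. in a $\mathcal B_r$-measurable list of size $e^{K_r}$, then its entropy given $\mathcal B_r$ is at most $K_r+o(\log(1/r))$.

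**Itineraries.** Divide the state by $\alpha$. This preserves dimension and turns (1) into $x\mapsto La_0x+\phi(LW_0x+W_{\rm in}s+b)$. Fix the shape and put $\theta=(\tau,W_{\rm in},b)$, where $\tau=\log L$.

Let $C_t$ record $U_t$ and the linear piece of $\phi$ containing each coordinate of $Z_t$. A symbol $c$ specifies an input $s_c$, a pattern $D_c$ and a vector of intercepts $\beta_c$. Set
$$J_c=e^\tau(a_0\mathrm{Id}+D_cW_0),\qquad T_c=D_c(W_{\rm in}s_c+b)+\beta_c .$$
Then $\|J_c\|\le L$ and $X_{t+1}=J_{C_t}X_t+T_{C_t}$. Iterating gives
$$X_0=X^{[n]}+J^{[n]}X_{-n},\qquad J^{[n]}=J_{C_{-1}}\cdots J_{C_{-n}},\qquad X^{[n]}=\sum_{t=1}^nJ^{[t-1]}T_{C_{-t}} . \tag{3}$$
The itinerary $C$ is a stationary function of $U$ and determines $U$. So it is ergodic with entropy rate $h$. In particular, $H(C_{-1}\mid\mathcal F)=h$ for $\mathcal F=\sigma(C_0,C_1,\dots)$.

**Oseledets splitting.** Let $-\chi_1>\dots>-\chi_l$ be the distinct finite exponents, with multiplicities $d_1,\dots,d_l$. Put $\chi_0=0$. The multiplicative ergodic theorem for possibly singular matrices [8] gives a measurable splitting
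$$\mathbb R^N=E_1\oplus\dots\oplus E_l\oplus E_\infty .$$
The cocycle maps $E_j$ bijectively onto its shift, with $n$-step singular values $e^{-n\chi_j+o(n)}$. It maps $E_\infty$ into its shift with superexponential contraction. The spaces $V_j=E_{j+1}\oplus\dots\oplus E_l\oplus E_\infty$ are $\mathcal F$-measurable.

Let $P_j$ be the orthogonal projection with kernel $V_j$, so that $P_0=0$. Define
$$\mathcal H^j=\mathcal F\vee\sigma(P_jX_0),\qquad h_j=H(C_{-1}\mid\mathcal H^j),\qquad \delta_j=\frac{h_{j-1}-h_j}{\chi_j}.$$
The following analogue of the Ledrappier–Young formula [15] holds for every finite contracting affine IFS, invertible or not, driven by an ergodic process.

**Theorem A.1 (Feng [5, Theorems 1.2–1.4]).** *The law $\mu$ is exact dimensional with dimension $\delta_1+\dots+\delta_l$. Almost surely, the conditional law of $P_jX_0$ is exact dimensional, with dimension $\delta_1+\dots+\delta_j$ given $\mathcal F$ and with dimension $\delta_j$ given $\mathcal H^{j-1}$.*

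Thus $0\le\delta_j\le d_j$ and $\sum_j\delta_j\chi_j=h-h_l\le h$. The maximum of $\sum_j\delta_j$ under these constraints is $d_{\rm KY}$, and it is attained by filling the indices in order. Hence $\dim\mu\le d_{\rm KY}$ always, and equality holds if
$$h_i>0\ \Longrightarrow\ \delta_i=d_i\qquad(1\le i\le l). \tag{4}$$

Let $\Delta_t$ be the least distance from a coordinate of $Z_t$ to a breakpoint, capped at $1$.

**Lemma A.2 (Breakpoints are approached slowly).** *For almost every $\theta$, almost surely $\Delta_t>0$ for all $t$ and $\frac1n\log\Delta_n\to0$. At such $\theta$, for every $\varepsilon>0$, w.h.p. the word $C_{-n:n}$ is unchanged by all perturbations of the weights of size at most $e^{-\varepsilon n}$.*

*Proof.* Fix $(W_{\rm in},b)$ such that no coordinate of any $W_{\rm in}s+b$ is a breakpoint. Fix $L_1<1$ and let $L$ vary in $(0,L_1]$.

*Step 1: a sublevel bound.* By (3), the difference between a coordinate of $Z_n$ and a breakpoint is $f(L)+O(L_1^n)$. Here $f$ is a polynomial determined by $U_n$ and $C_{0:n-1}$. Its coefficients are uniformly bounded, and $|f(0)|$ is uniformly bounded below.

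Take $L_1<L_2<1$. By Jensen's formula, $f$ has at most $K$ zeros in $|z|<L_2$, for a uniform $K\ge1$. Divide $f$ by the corresponding Blaschke factors of this disc. By Harnack's inequality, the modulus of the quotient is uniformly bounded below on $|z|\le L_1$. Therefore
$$\operatorname{Leb}\{L\in(0,L_1]:|f(L)|\le u\}=O(u^{1/K}).$$

*Step 2: few itineraries matter.* Fix $0<\varepsilon<|\log L_1|$ and $\eta>0$. The symbol-valued functions of $U$, with metric $\mathbb P(C\ne C')$, form a separable space. So $(0,L_1]$ is covered by countably many Borel sets, on each of which $C_0$ is at distance less than $\eta$ from one variable $C_0'$ that does not depend on $L$.

For $L$ in such a set, the ergodic theorem puts $C_{0:n-1}$ in the Hamming ball of radius $\eta n$ about $C'_{0:n-1}$, almost surely for large $n$. For small $\eta$, this ball has at most $e^{\varepsilon n/(2K)}$ elements.

Fix the input sequence. By Step 1, the set of $L$ at which some word in the ball gives $|f(L)|\le2e^{-\varepsilon n}$ has measure $O(e^{-\varepsilon n/(2K)})$. By Borel–Cantelli and Fubini, for almost every $L$ we have $\Delta_n\ge e^{-\varepsilon n}$ eventually, almost surely. By recurrence, $\mathbb P(\Delta_0=0)=0$.

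*Step 3: stability.* By stationarity, $\min_{|t|\le n}\Delta_t\ge e^{-\varepsilon n/2}$ w.h.p. By contraction, $Z_t$ is locally Lipschitz in the weights, uniformly in $t$ and in the input. The last claim follows. □

**A fixed Oseledets block.** Fix $1\le i\le l$. Put $P=P_{i-1}$, $E^<=E_1\oplus\dots\oplus E_{i-1}$ and $p=\dim E^<$. Let $Q$ be the orthogonal projection with kernel $E^<\oplus V_i$. Note that $\ker P\cap\ker Q=V_i$.

The angles in the splitting at times $0$ and $-n$ are tight, by stationarity. Hence:

**(S)** For $\Pi\in\{P,P_i,Q\}$, the map $\Pi J^{[n]}$ has kernel $\ker\Pi_{-n}$. Its nonzero singular values are $e^{-n\chi_j+o(n)}$, with multiplicity $d_j$, for $j<i$, $j\le i$ and $j=i$ respectively.

Let $\hat E_n$ be the span of the top $p$ left singular vectors of $J^{[n]}$.

**Lemma A.3 (Finite windows).** *There is $c>0$ such that w.h.p. $\hat E_n$ is within $e^{-cn}$ of $E^<$, and $P,Q$ are within $e^{-cn}$ of orthogonal projections $\hat P_n,\hat Q_n$. These approximations are functions of $C_{-n:n}$ and the multiplicities, with no other dependence on $\theta$.*

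*Proof.* A unit vector in $E^<$ equals $J^{[n]}w$ with $|w|\le e^{n\chi_{i-1}+o(n)}$. Its distance from $\hat E_n$ is at most $\varsigma_{p+1}(J^{[n]})|w|$, which is exponentially small.

Let $M=J_{n-1}\cdots J_0$, and let $\hat V_j$ be the span of its bottom $\dim V_j$ right singular vectors. For $j\ge1$, a unit vector $v\in V_j$ is within $|Mv|/\varsigma_{d_1+\dots+d_j}(M)$ of $\hat V_j$. This is also exponentially small.

Take $\hat P_n$ and $\hat Q_n$ with kernels $\hat V_{i-1}$ and $\hat E_n+\hat V_i$. For a given itinerary, $\theta$ only rescales the matrices, so it does not affect their singular vectors. □

### A.2 Derivatives along a frozen itinerary

Hold the itinerary at its value for $\theta$, and consider the *frozen series*
$$\theta'\longmapsto\sum_{t\ge1}e^{(t-1)(\tau'-\tau)}J^{[t-1]}\,T_{C_{-t}}(\theta').$$
It is analytic for $\tau'<0$. For $k\ge0$, let $\mathbf X_0$ be the vector of its Taylor coefficients at $\theta$ of order at most $k$. This vector is bounded, and matrices act on it coefficientwise. Define $\mathbf X^{[n]}$ in the same way from the first $n$ terms. Then
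$$\mathbf X_0=\mathbf X^{[n]}+J^{[n]}R^n\mathbf X_{-n}, \tag{5}$$
where $R$ is truncated multiplication by $e^{\tau'-\tau}$. The operator $R$ commutes with the Jacobians and preserves the kernels in (S). It is unipotent, so $\|R^{\pm n}\|$ grows polynomially.

Define
$$Y^{-1}=P_iX_0,\quad\mathcal G^{-1}=\mathcal H^i,\qquad Y^k=Q\mathbf X_0,\quad \mathcal G^k=\mathcal F\vee\sigma(PX_0,Q,Y^k)\quad(k\ge0).$$
These $\sigma$-algebras increase with $k$, and $\mathcal G^0=\mathcal H^i\vee\sigma(Q)$. Put $g_k=H(C_{-1}\mid\mathcal G^k)$, so that $g_{-1}=h_i$.

**Lemma A.4 (The derivatives recover the input).**

*(i) $H(C_{-n:-1}\mid\mathcal G^k)=ng_k$.*

*(ii) Suppose $g_{k+1}<g_k$ and $\mathcal G^{k+1}=\mathcal G^k\vee\sigma(\kappa)$ for a random vector $\kappa$. Then the law of $\kappa$ given $\mathcal G^k$ almost surely has no atoms.*

*(iii) $g_k\to0$ as $k\to\infty$.*

*Proof.* (i) Given $\mathcal F_{-1}$, the matrix $J_{-1}$ induces a known isomorphism $\mathbb R^N/V_{i,-1}\to\mathbb R^N/V_i$. It carries the image of $\ker Q_{-1}$ onto the image of $\ker Q$. By (3) and (5),
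$$\mathcal G^k\vee\sigma(C_{-1})=\mathcal G^k_{-1}.$$
So the conditional information of $C_{-n:-1}$ given $\mathcal G^k$ is an ergodic sum with mean $ng_k$. Divided by $n$, it tends to $g_k$ almost surely.

(ii) Suppose the realized value of $\kappa$ is an atom of conditional mass $\pi>0$. The probability of the realized word $C_{-n:-1}$ given $\mathcal G^k$ is then at least $\pi$ times its probability given $\mathcal G^{k+1}$. If this happens with positive probability, letting $n\to\infty$ gives $g_k\le g_{k+1}$, a contradiction.

(iii) By analyticity, $\bigvee_k\mathcal G^k$ determines $Q$ times the frozen series. It therefore determines each coefficient $QJ^{[t-1]}T_{C_{-t}}(\theta')$ as a function of $(W'_{\rm in},b')$. The linear part of this function is
$$(W_{\rm in}',b')\mapsto M_t(W'_{\rm in}U_{-t}+b'),\qquad M_t=QJ^{[t-1]}D_{-t}.$$
We have $M_t\ne0$. If no slope vanishes, this follows from (S). If $\alpha=1$, it follows from $M_tW=QJ^{[t]}\ne0$. Hence the linear part determines $U_{-t}$. The past inputs determine $C_{-1}$, so martingale convergence gives the claim. □

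**Two scales.** Fix $a$ with $\max\{1/2,\chi_{i-1}/\chi_i\}<a<1$. As $r\downarrow0$, put
$$\rho=r^a,\qquad \ell=\log(\rho/r),\qquad n=\lfloor\log(1/r)/\chi_i\rfloor .$$
Then $\rho^2\le r$, and $\rho$ is exponentially smaller than $e^{-n\chi_{i-1}}$.

**Lemma A.5 (Entropy between the two scales).** *Fix $\theta$ and $k\ge-1$. Let $\Pi=P_i$ if $k=-1$, and $\Pi=Q$ otherwise. Suppose $\mathcal B_r\subset\mathcal G^k$ determines $P$, $\Pi$, $PX_0$ and $Y^k$ up to errors $O(\rho)$. Then*
$$H([Y^k]_r\mid\mathcal B_r)\le\frac{h_{i-1}-g_k}{\chi_i}\,\ell+H([Y^k]_r\mid\mathcal B_r,C_{-n:-1})+o(\ell).$$

*Proof.* For $k=-1$, read $\mathbf X=X$ and $R=\mathrm{Id}$. Let $t=\lfloor un\rfloor$ with $u\in(0,1)$ fixed.

*Step 1: running the system backwards.* Put $M=\Pi J^{[t]}R^t$. By (5), $\mathcal B_r$ and $C_{-t:-1}$ give approximations $\tilde M$ of $M$ and $\tilde y$ of $M\mathbf X_{-t}$, with errors $\rho e^{o(n)}$. By truncating its singular value decomposition, we may assume that $\tilde M$ has rank at most that of $M$.

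If $u<a$, then by (S) these errors are exponentially smaller than the least nonzero singular value of $M$. Writing $\tilde M^+$ for the pseudoinverse, we get
$$\tilde M^+\tilde M-\Pi_{-t}\to0,\qquad \tilde M^+\tilde y-Y^k_{-t}\to0$$
in probability. The same argument with $P$ recovers $P_{-t}X_{-t}$ for every $u<1$, by the choice of $a$.

*Step 2: approximate data suffice.* Let $\Xi$ be a random vector. By martingale convergence, $H(C_{-1}\mid\mathcal F,\Xi)$ is approximated arbitrarily well by conditioning only on some $C_{0:t_0}$ and on the cell of $\Xi$ in a finite partition with null boundaries. An estimate of $\Xi_{-t}$ whose error tends to zero identifies its cell w.h.p. By Fano's inequality and Step 1,
$$\limsup_{r\to0}H(C_{-t-1}\mid\mathcal B_r,C_{-t:-1})\le\begin{cases}g_k,&u<a,\\ h_{i-1},&u<1.\end{cases}$$

*Step 3: summation.* The chain rule and Fatou's lemma in $u$ give
$$H(C_{-n:-1}\mid\mathcal B_r)\le an\,g_k+(1-a)n\,h_{i-1}+o(n).$$
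Subtract Lemma A.4(i). Since $Y^k$ is $\mathcal G^k$-measurable,
$$I(C_{-n:-1};[Y^k]_r\mid\mathcal B_r)\le(1-a)n(h_{i-1}-g_k)+o(n).$$
Finally, $(1-a)n=\ell/\chi_i+O(1)$. □

### A.3 An incidence lemma

The next lemma gives a lower bound between the same scales $\rho=r^a$ and $r$. It concerns a random point that is spread along the graph of a random affine map whose slope cannot be inferred from the point.

**Lemma A.6 (Undetermined slopes force entropy).** *Let $S\in\mathbb R^p$ and $Y$ be bounded $\mathcal G$-measurable random vectors, for any $p\ge1$. Let $\kappa$ be a random matrix whose law given $\mathcal G$ almost surely has no atoms. Let $\mathcal B_r\subset\mathcal G$ determine $[S]_\rho$, and let $\mathcal A_r\supset\mathcal B_r$. Suppose there are $\mathcal A_r$-measurable $c_r,\kappa_r$ such that:*

*(i) $\kappa_r\to\kappa$ in probability;*

*(ii) $|Y-c_r-\kappa_rS|\le re^{o(\ell)}$;*

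*(iii) $H([S]_r\mid\mathcal A_r)\ge p\ell-o(\ell)$.*

*Suppose all $\kappa_r$ lie in a fixed linear space whose nonzero members have rank at least $\nu$. (This always holds with $\nu=1$.) Then*
$$H([Y]_r\mid\mathcal B_r,[S]_r)\ge\nu\ell-o(\ell).$$

*Proof.* Fix $\varepsilon>0$ and put $\Xi=([S]_r,[Y]_r)$.

*Step 1: a good event.* Given $\mathcal A_r$, the cube $[S]_r$ has at most $K=O(e^{p\ell})$ values. Its conditional information $\imath$ therefore satisfies $\mathbb E(\imath-\log K)_+\le1$. By (iii), $\mathbb E(\log K-\imath)_+=o(\ell)$. So the event
$$G=\{\imath\ge(p-\varepsilon)\ell,\quad |Y-c_r-\kappa_rS|\le re^{\varepsilon\ell},\quad \|\kappa_r\|\le e^{\varepsilon\ell}\}$$
holds w.h.p.

*Step 2: transverse collisions.* Take two copies of the experiment that are independent given $\mathcal B_r$, and mark the second with primes. Fix $\eta>0$. Condition on $\mathcal A_r$ in both copies, and suppose $\|\kappa_r-\kappa_r'\|>\eta$. By compactness of the unit sphere in the given linear space, $\varsigma_\nu(\kappa_r-\kappa_r')$ is at least a constant times $\eta$.

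On $G\cap G'\cap\{\Xi=\Xi'\}$ we have
$$|c_r-c_r'+(\kappa_r-\kappa_r')S|=O(re^{\varepsilon\ell}).$$
This confines $S$ to $O_\eta(e^{(p-\nu+\nu\varepsilon)\ell})$ of the $r$-cubes in its $\rho$-cube. In each copy, the probability of being good and lying in a given $r$-cube is at most $e^{-(p-\varepsilon)\ell}$. Hence
$$\mathbb P\big(G,\ G',\ \Xi=\Xi',\ \|\kappa_r-\kappa_r'\|>\eta\big)=O_\eta\big(e^{-(p+\nu)\ell+(\nu+2)\varepsilon\ell}\big). \tag{6}$$

*Step 3: most cells contain transverse pairs.* Call a value of $(\mathcal B_r,\Xi)$ *broad* if, conditionally on it, $G^c$ has probability at most $1/4$ and $\kappa_r$ gives mass at most $1/4$ to every closed $\eta$-ball. Since $(\mathcal B_r,\Xi)$ is $\mathcal G$-measurable,
$$\mathbb E\sup_x\mathbb P(\|\kappa_r-x\|\le\eta\mid\mathcal B_r,\Xi)\le\mathbb E\sup_x\mathbb P(\|\kappa-x\|\le2\eta\mid\mathcal G)+\mathbb P(\|\kappa_r-\kappa\|>\eta).$$
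The first term on the right tends to zero with $\eta$, because there are no atoms. So we can fix $\eta$ such that, for small $r$, the realized value is broad with probability at least $1-\varepsilon$.

Two copies that share a broad value satisfy the event in (6) with probability at least $1/4$. Let $\pi$ be the probability of the realized $\Xi$ given $\mathcal B_r$. Then $\mathbb E[\pi\mathbf 1_{\rm broad}]$ is at most four times (6). By Markov's inequality, for small $r$,
$$\mathbb P\big(\pi\le e^{-(p+\nu)\ell+(\nu+3)\varepsilon\ell}\big)\ge1-2\varepsilon .$$
Since $\varepsilon$ is arbitrary, $H(\Xi\mid\mathcal B_r)\ge(p+\nu)\ell-o(\ell)$. Subtract $H([S]_r\mid\mathcal B_r)\le p\ell+O(1)$. □

### A.4 Proof of Theorem 3.2

We apply Lemma A.6 twice. First $S$ is the vector of slow state coordinates. Then $S$ is the parameter.

**Proposition A.7 (An undetermined direction).** *For every $\theta$, if $\delta_j=d_j$ for all $j<i$ and $g_0<g_{-1}$, then $\delta_i\ge1$.*

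*Proof.* Here $i\ge2$, because $Q$ is $\mathcal F$-measurable when $i=1$. Let $S=PX_0\in\mathbb R^p$, written in an $\mathcal F$-measurable orthonormal basis of the range of $P$. Put
$$Y=P_iX_0,\qquad \mathcal G=\mathcal H^i,\qquad \mathcal B_r=\mathcal F\vee\sigma([S]_\rho,[Y]_\rho),\qquad\mathcal A_r=\mathcal B_r\vee\sigma(C_{-n:-1}).$$

*Step 1: the graphs.* Let $\kappa=P_i(P|_{E^<})^{-1}$. Given $\mathcal F$, the matrices $\kappa$ and $Q$ determine each other. By Lemma A.4(ii), $\kappa$ has no atoms given $\mathcal G$.

Put $\kappa_r=P_i(P|_{\hat E_n})^{-1}$, or $0$ if this is undefined. By Lemma A.3, $\kappa_r\to\kappa$. By (3), $X_0-X^{[n]}$ is within $O(\varsigma_{p+1}(J^{[n]}))=re^{o(\ell)}$ of $\hat E_n$. Hence
$$|Y-c_r-\kappa_rS|\le re^{o(\ell)},\qquad c_r=P_iX^{[n]}-\kappa_rPX^{[n]}. \tag{7}$$
Both $c_r$ and $\kappa_r$ are $\mathcal F_{-n}$-measurable.

*Step 2: the graphs are filled.* By Theorem A.1 and stationarity,
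$$H([S_{-n}]_r\mid\mathcal F_{-n})=p\log(1/r)+o(\ell).$$
Given $\mathcal F_{-n}$, the vector $S$ is an affine image of $S_{-n}$. By (S), w.h.p. the singular values of this map lie in $[\rho,1]$. Their product is $e^{-n\bar\chi+o(n)}$, where $\bar\chi=\sum_{j<i}d_j\chi_j$.

So the preimage of an $r$-cube meets at most $e^{n\bar\chi+o(n)}$ cubes of side $r$. The image of a fixed ball meets at most $\rho^{-p}e^{-n\bar\chi+o(n)}$ cubes of side $\rho$. By (F),
$$H([S]_r\mid\mathcal F_{-n})\ge p\log\tfrac1r-n\bar\chi-o(\ell),\qquad H([S]_\rho\mid\mathcal F_{-n})\le p\log\tfrac1\rho-n\bar\chi+o(\ell).$$
Also $H([Y]_\rho\mid[S]_\rho,\mathcal F_{-n})=o(\ell)$, by (7). Subtracting gives $H([S]_r\mid\mathcal A_r)\ge p\ell-o(\ell)$.

*Step 3: comparison.* Lemma A.6 gives $H([Y]_r\mid\mathcal B_r,[S]_r)\ge\ell-o(\ell)$. Apply Lemma A.5 with $k=-1$ to $\mathcal B_r\vee\sigma([S]_r)$. Its remaining entropy term is $o(\ell)$, by (7). So the same entropy is at most $\delta_i\ell+o(\ell)$. □

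**Proposition A.8 (An undetermined derivative).** *For almost every $\theta$, for all $i\le l$ and $k\ge0$,*
$$g_{k+1}<g_k\ \Longrightarrow\ h_{i-1}-g_k\ge\chi_i .$$

*Proof.* Suppose the implication fails for fixed $i,k$ on a set $\Theta$ of positive measure. Shrinking $\Theta$, assume that it is compact, that Lemma A.2 holds on it, and that the multiplicities and the constants $a,c$ are the same throughout.

Let $\theta$ be uniform on $\Theta$ and independent of $U$. Statements that hold w.h.p. for each $\theta$ then hold w.h.p. jointly, by bounded convergence. Put $S=\theta$, $Y=Y^k$ and $\mathcal G=\sigma(\theta)\vee\mathcal G^k$.

Let $\kappa$ be the parameter derivative of $Y^k$ with the itinerary and $Q$ frozen. Up to nonzero constants, its entries are exactly the coefficients of $Y^{k+1}$ of orders $1,\dots,k+1$. By Lemma A.4(ii), $\kappa$ has no atoms given $\mathcal G$.

Let $m=\lceil K\log(1/r)\rceil$ for a large constant $K$. Define
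$$\Lambda=C_{-m:m},\qquad B=\big([\theta]_\rho,[P]_r,[Q]_r,[PX_0]_\rho,[Y]_\rho\big),\qquad\mathcal B_r=\sigma(B),\qquad\mathcal A_r=\sigma(B,\Lambda).$$

*Step 1: the graphs.* By Lemma A.3 and (5), w.h.p.
$$P=\hat P_m+O(r),\quad Q=\hat Q_m+O(r),\quad PX_0=x_\Lambda(\theta)+O(r),\quad Y=y_\Lambda(\theta)+O(r). \tag{8}$$
Here $x_\Lambda=\hat P_mX^{[m]}$ and $y_\Lambda=\hat Q_m\mathbf X^{[m]}$, regarded as functions of the parameter for the fixed word $\Lambda$. Their first and second derivatives are uniformly bounded near $\Theta$.

Let $\theta_\rho$ be the centre of $[\theta]_\rho$, and put $\kappa_r=Dy_\Lambda(\theta_\rho)$. Then $\kappa_r\to\kappa$ in probability. Taylor's formula at $\theta_\rho$ has error $O(\rho^2)=O(r)$. This gives hypotheses (i) and (ii) of Lemma A.6.

*Step 2: the data reveal little about the parameter.* By Lemma A.2, w.h.p. $\Lambda$ equals the word produced by the same input at $\theta_\rho$. By (8) and (F),
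$$H(\Lambda,B\mid U,[\theta]_\rho)=o(\ell),\qquad H([Y]_r,B\mid U,[\theta]_r)=o(\ell). \tag{9}$$
The parameter has bounded density and is independent of $U$. So the first equality gives
$$H([\theta]_r\mid\mathcal A_r)\ge H([\theta]_r\mid U,[\theta]_\rho)-o(\ell)\ge(\dim\theta)\,\ell-o(\ell).$$
This is hypothesis (iii). Lemma A.6 now gives $H([Y]_r\mid B,[\theta]_r)\ge\ell-o(\ell)$.

By independence and the second equality in (9), $I([Y]_r,B;\theta\mid[\theta]_r)=o(\ell)$. Therefore
$$H([Y]_r\mid B,\theta)\ge\ell-o(\ell). \tag{10}$$

*Step 3: comparison.* Fix $\theta\in\Theta$. By (5) and (S), $Y$ is within $re^{o(\ell)}$ of $Q\mathbf X^{[n]}$. Since $B$ gives $Q$ up to $O(r)$, we have $H([Y]_r\mid B,C_{-n:-1})=o(\ell)$. Lemma A.5 then gives, at this $\theta$,
$$\limsup_{r\to0}\frac{H([Y]_r\mid B)}{\ell}\le\frac{h_{i-1}-g_k}{\chi_i}<1 .$$
These ratios are uniformly bounded, because $B$ contains $[Y]_\rho$. Integrating over $\Theta$ with Fatou's lemma contradicts (10). □

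*Proof of Theorem 3.2.* Exact dimensionality and the upper bound were obtained in Section A.1. Take $\theta$ as in Proposition A.8.

Suppose $h_i>0$ and $\delta_j=d_j$ for all $j<i$. The sequence $g_{-1}=h_i,g_0,g_1,\dots$ decreases to zero, so it has a first strict drop. If the drop starts at $g_{-1}$, apply Proposition A.7. Otherwise it starts at a later term that still equals $h_i$, and we apply Proposition A.8. In both cases $\delta_i\ge1$.

Now let $\lambda_1>\dots>\lambda_k$. Then $l\ge k-1$ and $d_j=1$ for $j<k$. By induction on $i\le\min\{k,l\}$, we have $\delta_i\ge1$ as long as $h_i>0$. If one of these $h_i$ vanishes, then (4) holds and $\dim\mu=d_{\rm KY}$. Otherwise $\dim\mu\ge\min\{k,l\}$. This is at least $\min\{k,d_{\rm KY}\}$, because $d_{\rm KY}\le l$ when $l=k-1$. □

### A.5 Proof of Proposition 3.3

Fix $s_0\in\Sigma$, and let $x_*$ be the fixed point of $F_{s_0}$. For almost all weights, no orbit starting at $x_*$ meets a breakpoint. Indeed, once the linear pieces are specified, each pre-activation is a rational function of the weights. It is nonconstant, as one sees at $W=0$.

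We assume this and the conclusion of Lemma A.2. The further conditions on $W$ below are indexed by finite sequences of patterns. They therefore exclude only countably many null sets.

Let $\mathcal D$ be the set of patterns of positive probability. By continuity and full support, these are exactly the patterns met along orbits of $x_*$. Let $D_\circ$ be the pattern of $(x_*,s_0)$, with support $I_\circ$. Let $D_*\in\mathcal D$ have minimal rank $q$, with support $I_*$. At most $q$ exponents are finite. We may therefore assume that $q\ge2$ and that (b) fails.

**Step 1: regeneration.** We use a construction of the type in [20]. Let $\mathbb X$ be a forward-invariant closed ball. Call an input word *settled* on a set if it produces the same sequence of patterns from every initial state in that set.

By Lemma A.2, for large $m$ the following event has positive probability:
$$D_{-1}=D_*\quad\text{and}\quad\Delta_t>L^{m+t}\operatorname{diam}\mathbb X\ \text{ for all }t\ge-1 .$$
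Take $m$ larger than the order of the chain. Choose a value $w_0$ of $U_{-m:-1}$ that has positive probability on this event, and let $\mathbb X_0$ be the image of $\mathbb X$ under $w_0$. Then the last step of $w_0$ has pattern $D_*$ from every state in $\mathbb X$. Moreover, the event
$$\mathsf R=\{U_{-m:-1}=w_0,\text{ and every word }U_{0:t}\text{ is settled on }\mathbb X_0\}$$
has positive probability.

A *loop* is a nonempty word $\gamma$ that is settled on $\mathbb X_0$ and such that $w_0\gamma$ ends in $w_0$. Loops map $\mathbb X_0$ into itself, so they form a semigroup. The last pattern of a loop is $D_*$. Its Jacobian product therefore restricts to an endomorphism $B_\gamma$ of $\mathbb R^{I_*}$.

Consider the event that $\mathsf R$ holds and the words between its first returns are $\gamma_1,\dots,\gamma_n$. It occurs exactly when:

- each $\gamma_j$ is a loop that is not a concatenation of two loops;
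- the input reads $w_0\gamma_1\cdots\gamma_n$ from time $-m$;
- every prefix of the remaining input is settled on $\mathbb X_0$.

By the Markov property, its probability is $\mathbb P(\mathsf R)\prod_j\mathbb P(\gamma_j\mid w_0)$. So, given $\mathsf R$, the return words are i.i.d., and their support generates all loops.

**Step 2: rank-one generators.** Consider a product of matrices $DW$ whose patterns have rank at least $q$, the last pattern being $D_*$. If all minors of $W$ are positive, the Cauchy–Binet formula shows that its principal minor on $I_*$ is positive. So for almost every $W$, all such products are invertible on $\mathbb R^{I_*}$.

The Zariski closure $\mathbb G$ of the semigroup $\{B_\gamma\}$ in $\mathrm{GL}(\mathbb C^{I_*})$ is a group. Let $\mathfrak g$ be its Lie algebra.

Let $A$ be the restriction of $D_\circ W$ to $\mathbb C^{I_\circ}$. For almost every $W$, its eigenvalues are nonzero and multiplicatively independent. Let $e_1,\dots,e_{q'}$ be an eigenbasis, with dual basis $e_j^*$, where $q'=|I_\circ|\ge q$. Every tail of the sequence $(A^n)$ is Zariski dense in the algebra $\mathcal T$ of matrices that are diagonal in this basis.

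On $\mathsf R$, the input almost surely contains arbitrarily long runs of $s_0$. So some word $\gamma_0$ is settled on $\mathbb X_0$, ends with pattern $D_\circ$, and maps $\mathbb X_0$ into a ball about $x_*$ on which $s_0$ has pattern $D_\circ$. Let $B_1:\mathbb C^{I_*}\to\mathbb C^{I_\circ}$ be its Jacobian product.

For a word $w$, let $J_w$ be the Jacobian product along the orbit of $x_*$, restricted to $\mathbb C^{I_\circ}$. If $w$ ends in $w_0$, then $\gamma_0s_0^nw$ is a loop for all large $n$, with matrix $J_wA^nB_1$. Hence $\mathbb G$ contains every invertible $J_wTB_1$ with $T\in\mathcal T$.

Put $B_2=J_{w_0}$. Differentiating at $T=\mathrm{Id}$ shows that $\mathfrak g$ contains the matrices
$$u_jv_j,\qquad u_j=B_2e_j,\quad v_j=e_j^*B_1(B_2B_1)^{-1}.$$
They sum to the identity. So one of them has nonzero trace, and $\mathfrak g$ contains a rank-one idempotent.

**Step 3: irreducibility.** We use a symmetry principle. The pairs consisting of a complex $W$ and an ordered eigenbasis of $A$ form an irreducible variety. It is parametrized by the basis, the eigenvalues, and the entries of $W$ outside $I_\circ\times I_\circ$. Permutations of the basis act on it.

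Consider rational functions on this variety that are homogeneous in each $e_j$ and are permuted transitively up to sign. If one of them is not identically zero, then none is. For almost every real $W$, they are then all nonzero.

*Case $q'>q$.* The $u_j$ span $\mathbb C^{I_*}$, and the $v_j$ span its dual. By the symmetry principle, any $q$ of the $u_j$ are independent, and so are any $q$ of the $v_j$.

Let $V$ be $\mathfrak g$-invariant with $0<\dim V<q$. For each $j$, either $u_j\in V$ or $v_j$ vanishes on $V$. The first holds for at most $\dim V$ indices and the second for at most $q-\dim V$. This contradicts $q'>q$.

*Case $q'=q$.* Since (b) fails, some word $w$ drives $x_*$ through a pattern not proportional to $D_\circ$. Append a long run of $s_0$ to $w$. Then $J_{ww_0}=B_2M$, where $M=J_w$ is an automorphism of $\mathbb C^{I_\circ}$. The group $B_2^{-1}\mathbb GB_2$ contains $M$ and all invertible elements of $\mathcal T$.

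We claim that $M$ and $A$, as polynomials in $W$, do not commute. Let $D'$ be the first pattern along $w$ that is not proportional to $D_\circ$. Cancel from $M$ the powers of $A$ that precede it. Write $\mathbf 1$ for the all-ones vector. There are two possibilities.

- Suppose $D'_{jj}>0$ for some $j\notin I_\circ$. Take $W=\mathbf 1\mathbf 1^\top$ and add $1$ to one entry $(j,j')$ with $j'\in I_\circ$.
- Otherwise $D'$ has support $I_\circ$, and $D'W=D'D_\circ^{-1}A$ on $\mathbb C^{I_\circ}$. Cancel this factor $A$ too, and take $W=\mathbf 1\mathbf 1^\top$.

In both cases $A=u\mathbf 1^\top$ with $u=D_\circ\mathbf 1$. What remains of $M$ is $uy^\top$, with $y$ nonconstant on $I_\circ$. These two matrices do not commute, which proves the claim.

So some off-diagonal entry of $M$ in the eigenbasis is not identically zero. The same holds for some diagonal entry, since $\operatorname{tr}M>0$ for positive $W$. By the symmetry principle, all entries are nonzero for almost every $W$.

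A nonzero subspace invariant under $B_2^{-1}\mathfrak gB_2$ is invariant under $M\mathcal TM^{-1}$, so it contains some $Me_j$. It is also invariant under $\mathcal T$, so it contains every basis vector. Thus $\mathfrak g$ is irreducible in both cases.

**Step 4: Zariski density.** Let $uv\in\mathfrak g$ be a rank-one idempotent. The algebra $\mathfrak g$ splits into eigenspaces of $\operatorname{ad}(uv)$. These consist of matrices $xv$ with $vx=0$, matrices $uy$ with $yu=0$, and matrices preserving both $\mathbb Cu$ and $\ker v$.

It follows that $\mathbb Cu\oplus\{x\in\ker v:xv\in\mathfrak g\}$ is $\mathfrak g$-invariant. By irreducibility, $\mathfrak g$ contains every $xv$. By the dual argument, it contains every $uy$. These matrices generate $\mathfrak{gl}_q$, so $\mathbb G=\mathrm{GL}_q(\mathbb C)$.

**Step 5: simplicity.** We follow the Guivarc'h–Raugi argument as presented in [3]. We give it because $\log\|B_\gamma^{-1}\|$ is not known to be integrable.

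Fix $j<q$. Let $\Gamma_n$ be the product of the first $n$ return matrices, acting on $\wedge^j\mathbb R^{I_*}$. A Zariski dense semigroup of real matrices acts on this space strongly irreducibly and proximally [9]. For i.i.d. invertible matrices with these two properties, and without any moment assumption, almost surely
$$\varsigma_2(\Gamma_n)/\varsigma_1(\Gamma_n)\to0,\qquad \sup_n\|\Gamma_n\|/|\Gamma_nx|<\infty$$
for each fixed $x\neq0$ [3, Part A, Theorem III.3.1 and Proposition III.3.2].

Return times grow linearly, and on $\mathsf R$ the matrix $J_{-1}$ maps onto $\mathbb R^{I_*}$. So the exponents of the return matrices are $\lambda_1,\dots,\lambda_q$ times the mean return time.

Suppose $\lambda_j=\lambda_{j+1}>-\infty$. Then the top Oseledets space $E$ of $\Gamma_n$ has dimension at least $2$ and a finite exponent. Let $x$ be a unit vector whose direction has a stationary law and is independent of the future matrices. On the two-sided stationary extension, both $\log|\det(\Gamma_n|_E)|$ and $\log|\Gamma_nx|$ are sums of stationary sequences. The quantity
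$$\log|\det(\Gamma_n|_E)|-(\dim E)\log|\Gamma_nx|$$
is $o(n)$, and it tends to $-\infty$ by the two properties above. This contradicts Kesten's theorem [14] that sums of a stationary sequence which tend to infinity grow at least linearly. Hence (a) holds. □

### A.6 Proof of Theorem 3.1

By Fubini's theorem, Theorem 3.2 and Proposition A.8 hold for almost every $(W,W_{\rm in},b)$. In case (a) of Proposition 3.3 we have $d_{\rm KY}\le l$, so Theorem 3.2 with $k=l$ gives the result. (If $l=0$, both sides vanish.)

It remains to verify (4) in case (b), where $J_t=\varrho_tD_\circ W$ with scalars $\varrho_t>0$. For almost every $W$, the nonzero eigenvalues of $D_\circ W$ are simple and have distinct moduli apart from conjugate pairs. So the spaces $E_i$ are deterministic lines or planes. In particular $Q$ is deterministic and $g_0=g_{-1}=h_i$.

If $h_i>0$, the first strict drop of $(g_k)$ therefore starts at some $k\ge0$ with $g_k=h_i$. When $d_i=1$, Proposition A.8 gives $\delta_i=1$.

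Let $d_i=2$. Let $\zeta,\bar\zeta$ be the corresponding eigenvalues, and let $\xi$ be a left eigenvector for $\zeta$. Then $\xi$ identifies the range of $Q$ with $\mathbb C$.

**Step 1: a rotation parameter.** Let $\Omega$ be the real matrix that acts by $\pm\mathrm i$ on the eigenlines of $\zeta,\bar\zeta$ and by $0$ on the other generalized eigenspaces of $D_\circ W$. Replacing $W$ by $We^{\tau+\psi\Omega}$, for small $\tau,\psi$, preserves all these spaces and multiplies $\zeta$ by $e^{\tau+\mathrm i\psi}$. These two-parameter families smoothly foliate a neighbourhood of $W$.

By Fubini's theorem, we may work on one leaf, with $\theta=(\tau,\psi,W_{\rm in},b)$. The conclusion of Lemma A.2 holds almost everywhere on almost every leaf.

At parameters where (b) holds with this $D_\circ$, define the frozen series, $Y^k$ and $g_k$ using this $\theta$. In (5), $R$ becomes truncated multiplication by $e^{\tau'-\tau+(\psi'-\psi)\Omega}$. It is still unipotent, commutes with every $J_t$, and preserves the kernels in (S). So the proofs of Lemmas A.4 and A.5 and Proposition A.8 apply unchanged. The projections $P,Q$ are now constant on the leaf, and we take $\hat P_m=P$ and $\hat Q_m=Q$.

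**Step 2: slopes have rank at least two.** Applying $\xi$ to the frozen series gives
$$\sum_{t\ge1}(\zeta e^{\tau+\mathrm i\psi})^{t-1}\varrho_{-1}\cdots\varrho_{-t+1}\Big(\varrho_{-t}\,\xi D_\circ(W_{\rm in}U_{-t}+b)+\xi\beta_{C_{-t}}\Big).$$
This series, its truncations and all their parameter derivatives are holomorphic functions of
$$z(\theta)=(\tau+\mathrm i\psi,\ \xi D_\circ W_{\rm in},\ \xi D_\circ b)\in\mathbb C^{d+2}.$$
The real-linear map $z$ is onto, because $\xi D_\circ W=\zeta\xi$ and $\xi$ maps $\mathbb R^N$ onto $\mathbb C$.

So every slope $\kappa_r$ in the proof of Proposition A.8 is a complex-linear map composed with $z$. Such maps form a linear space whose nonzero members have real rank at least $2$. Lemma A.6 now applies with $\nu=2$, and the lower bound in (10) becomes $2\ell-o(\ell)$. The comparison in Step 3 of that proof shows that, almost everywhere,
$$g_{k+1}<g_k\ \Longrightarrow\ h_{i-1}-g_k\ge2\chi_i .$$
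At the first strict drop $g_k=h_i$, so $\delta_i=2$. This proves (4), and hence $\dim\mu=d_{\rm KY}$. □
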